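\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title{A Short Proof of the Extinction Condition for SIS Epidemics over Adaptive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the adaptive susceptible-infected-susceptible (ASIS) model on a
finite connected graph, with heterogeneous positive infection, recovery, and
reconnecting rates and nonnegative cutting rates. For a graph with $n$ nodes and
$m$ edges, Ogura and Preciado bounded the infection probabilities in terms of
the leading eigenvalue of a matrix of order $n+2m$, and deduced a closed-form
lower bound on the epidemic threshold for homogeneous rates. We give a short
proof of both results, with the same decay rate. The proof counts a cut edge at
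an infected node as a fraction of a present edge. For the right fraction, the
dynamics reduces to one scalar inequality of the kind familiar from static
networks. The argument also shows that the heterogeneous extinction condition is
equivalent to a condition on an explicit $n\times n$ matrix.
\end{abstract}

\maketitle

\section{Introduction}

A basic question about an infection spreading in a network is which rates of
transmission and recovery guarantee that it disappears
quickly~\cite{PastorSatorras2015}. For the susceptible-infected-susceptible
(SIS) model on a static graph, with infection rate $\beta$ and recovery rate
$\delta$, a sufficient condition is $\beta/\delta<1/\rho$, where $\rho$ is the
spectral radius of the graph~\cite{Ganesh2005,VanMieghem2009}. In practice,
people suspend contacts in response to illness~\cite{Funk2010}, so that the
graph and the infection must be analyzed together.

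Gross et al.~\cite{Gross2006} modeled this feedback by rewiring edges. In the
adaptive SIS (ASIS) model of Guo et al.~\cite{Guo2013}, edges are instead removed
and later restored. Ogura and Preciado~\cite{Ogura2016} studied a version of the
ASIS model on an arbitrary finite connected graph with heterogeneous rates.
Their main result is that the infection probabilities are at most of order
$e^{\lambda t}$, where $\lambda$ is the leading eigenvalue of an explicit matrix
$M$, and that for homogeneous rates $\lambda<0$ if and only if
$\beta/\delta<(1+\omega)/\rho$, where $\omega$ is an effective cutting rate. They
derive coupled inequalities for node and edge moments, compare them with a
linear system, prove that $M$ is irreducible, and construct its leading
eigenvector in the homogeneous case. This argument first appeared
in~\cite{Ogura2015}, for cutting rates that depend only on the node, and the
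results are surveyed in~\cite{OguraChapter}. We know of no other proof.

In this paper, we prove the same result from a single inequality. Each end of
each edge receives a score with three possible values, and we check the drift of
this score in three cases. In a suitably weighted sum of the scores, all the
infection terms cancel. The threshold then follows from the monotonicity of an
effective recovery rate, for heterogeneous as well as homogeneous rates.

The general techniques are not new. Lyapunov functions weighted by a Perron
vector are classical in deterministic
epidemiology~\cite{Lajmanovich1976,Shuai2013}. Jacob and
M\"orters~\cite{Jacob2015} and Jacob, Linker, and M\"orters~\cite{Jacob2019} used
state-dependent scores to prove fast extinction on networks that evolve
independently of the infection. Our reduction of $M$ to an $n\times n$ matrix is
an instance of the next-generation method~\cite{Diekmann1990,Driessche2002}. We
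use no theorem from these works. Our contribution is the choice of score for the
ASIS model and the short proof that it permits.

\section{Heterogeneous ASIS Model}

In this section, we recall the model of~\cite{Ogura2016} and the two textbook
facts that we need. Let $\cG(0)$ be a connected simple undirected graph with
nodes $1,\dotsc,n$, where $n\geq2$, and with $m$ edges. Write $A$ for its
adjacency matrix, $\rho$ for the spectral radius of $A$, and $\cN_i$ for the set
of neighbors of $i$ in $\cG(0)$. Node $i$ is infected if $x_i=1$ and susceptible
if $x_i=0$. An edge $\{i,j\}$ of $\cG(0)$ is present if $a_{ij}=a_{ji}=1$ and cut
if $a_{ij}=a_{ji}=0$. The \emph{heterogeneous ASIS model} is the continuous-time
Markov chain with the transitions
\begin{equation}\label{eq:model}
\begin{aligned}
x_i&\colon 0\to1 &&\text{at rate } r_i=\beta_i\textstyle\sum_{k\in\cN_i}a_{ki}x_k,\\
x_i&\colon 1\to0 &&\text{at rate } \delta_i,\\
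a_{ij}&\colon 1\to0 &&\text{at rate } \phi_{ij}x_i+\phi_{ji}x_j,\\
a_{ij}&\colon 0\to1 &&\text{at rate } \psi_{ij}.
\end{aligned}
\end{equation}
Here $\beta_i>0$, $\delta_i>0$, $\phi_{ij}\geq0$, and $\psi_{ij}=\psi_{ji}>0$ are
the infection, recovery, cutting, and reconnecting rates. The model is
\emph{homogeneous} if these rates do not depend on their indices. We write
$p_i(t)=E[x_i(t)]$.

The \emph{drift} $\cL f$ of a function $f$ of the state is the sum, over the
available transitions, of the rate times the resulting change in $f$. The first
fact is Kolmogorov's equation for a finite chain, $dE[f]/dt=E[\cL f]$.

The second fact is the weak form of the Perron--Frobenius theorem: the spectral
radius of any nonnegative square matrix is an eigenvalue with a nonnegative
eigenvector~\cite[Theorem~8.3.1]{Horn1990}. Let $\lambda_{\max}(B)$ denote the
largest real part of an eigenvalue of $B$. By transposing and adding a multiple
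of the identity, we see that any real square matrix $B$ with nonnegative
off-diagonal entries has a nonnegative left eigenvector for the eigenvalue
$\lambda_{\max}(B)$. No irreducibility is required.

\section{Epidemic Thresholds}\label{sec:proof}

In this section, we state the result and give its entire proof. The matrix $M$
of~\cite[Eq.~(11)]{Ogura2016} acts on vectors $(p,q)\in\mathbb R^{n+2m}$, with
coordinates $p_i$ and $q_{ij}$ ($j\in\cN_i$), by
\begin{equation}\label{eq:M}
\begin{aligned}
[M(p,q)]_i&=\beta_i\sum_{k\in\cN_i}q_{ki}-\delta_ip_i,\\
[M(p,q)]_{ij}&=\beta_i\sum_{k\in\cN_i}q_{ki}+\psi_{ij}p_i-(\delta_i+\phi_{ij}+\psi_{ij})q_{ij}.
\end{aligned}
\end{equation}
Its off-diagonal entries are nonnegative. We also define the $n\times n$ matrix
$K$ by
\begin{equation*}
K_{ij}=\frac{\beta_j}{\delta_i(1+\omega_{ij})},\qquad
\omega_{ij}=\frac{\phi_{ij}}{\delta_i+\psi_{ij}}
\end{equation*}
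for $j\in\cN_i$, and $K_{ij}=0$ otherwise.

\begin{theorem}\label{thm:main}
Consider the model~\eqref{eq:model}, and let $\lambda=\lambda_{\max}(M)$.
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on the graph and the rates,
such that
\begin{equation*}
\sum_{i=1}^n p_i(t)\leq Ce^{\lambda t}\sum_{i=1}^n p_i(0)
\end{equation*}
for every initial distribution and all $t\geq0$. In particular, if $\lambda<0$,
the infection dies out exponentially at a rate of at least $|\lambda|$.
\item[(b)] We have $\lambda<0$ if and only if $\lambda_{\max}(K)<1$. In the
homogeneous case, this condition reads
\begin{equation}\label{eq:homo}
\frac{\beta}{\delta}<\frac{1+\omega}{\rho},\qquad\omega=\frac{\phi}{\delta+\psi}.
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) and the homogeneous case of (b) are the results of Ogura and
Preciado~\cite[Eqs.~(12), (13), and (17)]{Ogura2016}. The criterion in terms of
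$K$ does not appear in their paper.

\emph{The score of an edge.} For $\mu>-\min_i\delta_i$ and $j\in\cN_i$, let
\begin{equation}\label{eq:theta}
\theta_{ij}=\frac{\psi_{ij}}{\mu+\delta_i+\psi_{ij}},\qquad
h_{ij}(\mu)=\mu+\delta_i+\phi_{ij}(1-\theta_{ij}).
\end{equation}
Since $\theta_{ij}$ lies in $(0,1)$ and decreases with $\mu$, the function
$h_{ij}$ is positive and strictly increasing. Moreover,
$h_{ij}(0)=\delta_i(1+\omega_{ij})$. We define the score $y_{ij}$ by the second
column of the following table and read off the third column
from~\eqref{eq:model}:
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l@{\qquad}c@{\qquad}l}
\text{state}&y_{ij}&\text{upper bound on }\cL y_{ij}\\ \hline
x_i=0&0&r_i\\
x_i=1,\ a_{ij}=0&\theta_{ij}&\psi_{ij}(1-\theta_{ij})-\delta_i\theta_{ij}\\
x_i=1,\ a_{ij}=1&1&-\delta_i-\phi_{ij}(1-\theta_{ij})
\end{array}
\end{equation}
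In the first row, only an infection of $i$ changes the score, and it adds at
most one. In the second, the score changes when the edge reconnects or $i$
recovers. In the third, it changes when $i$ recovers or the edge is cut, and the
latter happens at a rate of at least $\phi_{ij}$. By~\eqref{eq:theta}, the last
two bounds equal $\mu\theta_{ij}$ and $\mu-h_{ij}(\mu)$. Since $r_i\geq0$, in
every state we have
\begin{equation}\label{eq:key}
\cL y_{ij}\leq\mu y_{ij}+r_i-h_{ij}(\mu)\,a_{ij}x_i.
\end{equation}

\emph{The weights.} We next show that $\lambda>-\min_i\delta_i$ and that there are
positive numbers $v_1,\dotsc,v_n$ with
\begin{equation}\label{eq:weights}
v_i=\sum_{j\in\cN_i}\frac{\beta_jv_j}{h_{ij}(\lambda)}.
\end{equation}
Take a nonnegative left eigenvector $(u,w)$ of $M$ for $\lambda$, and put
$v_i=u_i+\sum_{j\in\cN_i}w_{ij}$. The columns of~\eqref{eq:M} belonging to $p_i$
and $q_{ij}$ give
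\begin{equation}\label{eq:eigen}
(\lambda+\delta_i)u_i=\sum_{j\in\cN_i}\psi_{ij}w_{ij},\qquad
(\lambda+\delta_i+\phi_{ij}+\psi_{ij})w_{ij}=\beta_jv_j.
\end{equation}
If $v_j>0$, the second equation forces $w_{ij}>0$, and hence $v_i>0$, for each
neighbor $i$ of $j$. Since $v\neq0$ and $\cG(0)$ is connected, all $v_i$ and
$w_{ij}$ are positive. The first equation then forces $u_i>0$ and
$\lambda+\delta_i>0$. Substituting~\eqref{eq:eigen} into the definition of $v_i$,
we get
\begin{equation*}
v_i=\sum_{j\in\cN_i}\frac{\lambda+\delta_i+\psi_{ij}}{\lambda+\delta_i}\cdot
\frac{\beta_jv_j}{\lambda+\delta_i+\phi_{ij}+\psi_{ij}},
\end{equation*}
which is~\eqref{eq:weights}.

\emph{Proof of (a).} Take $\mu=\lambda$ and define
\begin{equation*}
V=\sum_{i=1}^n\sum_{j\in\cN_i}\frac{\beta_jv_j}{h_{ij}(\lambda)}\,y_{ij}.
\end{equation*}
By~\eqref{eq:key}, \eqref{eq:weights}, and the definition of $r_j$,
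\begin{equation*}
\cL V\leq\lambda V+\sum_{i=1}^nv_ir_i-\sum_{j=1}^nv_j\beta_j\sum_{i\in\cN_j}a_{ij}x_i=\lambda V.
\end{equation*}
Thus $e^{-\lambda t}E[V(t)]$ is nonincreasing. Let $\theta_*>0$ be the smallest
of the $\theta_{ij}$. Since $\theta_*x_i\leq y_{ij}\leq x_i$,
Eq.~\eqref{eq:weights} gives $\theta_*\sum_iv_ix_i\leq V\leq\sum_iv_ix_i$.
Therefore,
\begin{equation*}
\sum_{i=1}^nv_ip_i(t)\leq\theta_*^{-1}e^{\lambda t}\sum_{i=1}^nv_ip_i(0),
\end{equation*}
and (a) holds with $C=\max_iv_i/(\theta_*\min_iv_i)$.

\emph{Proof of (b).} We have $(Kv)_i=\sum_{j\in\cN_i}\beta_jv_j/h_{ij}(0)$. As
each $h_{ij}$ is strictly increasing, \eqref{eq:weights} shows that $Kv<v$ in
every entry if $\lambda<0$, and that $Kv\geq v$ if $\lambda\geq0$. Multiplying by
a nonnegative left eigenvector of $K$ for $\lambda_{\max}(K)$ gives
$\lambda_{\max}(K)<1$ in the first case and $\lambda_{\max}(K)\geq1$ in the
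second. For homogeneous rates, $K=\beta A/[\delta(1+\omega)]$, which
yields~\eqref{eq:homo}. \qed

\medskip

The score explains the factor $1+\omega$. At $\mu=0$, the number $\theta_{ij}$ is
the probability that a cut edge at the infected node $i$ reconnects before $i$
recovers. As far as this edge is concerned, a cut therefore ends the infectious
period with probability $1-\theta_{ij}$. The effective recovery rate is
$\delta_i+\phi_{ij}(1-\theta_{ij})=\delta_i(1+\omega_{ij})$, and~\eqref{eq:key} is
the counterpart of the static inequality $\cL x_i\leq r_i-\delta_ix_i$ with this
larger rate.

We close the section by comparing the proof with that
of~\cite{Ogura2016,Ogura2015}. There, $x_i$ and $a_{ij}x_i$ are followed
separately, and reconnection couples their moments. The score $y_{ij}$ is the
convex combination of these two quantities for which the coupling cancels. We
discard nonlinear terms of the same kind and obtain the same exponent, but three
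parts of the original argument are no longer needed. First, the table
\eqref{eq:table} and one scalar differential inequality replace the stochastic
differential equations, the It\^o rule, and the comparison of a vector inequality
with a linear system. Second, we do not need the irreducibility of $M$, which is
proved in~\cite[Appendix~A]{Ogura2016} by constructing paths in an auxiliary
directed graph on $n+2m$ nodes; positivity simply propagates along the edges of
$\cG(0)$. Third, the homogeneous case needs no argument of its own. The
eigenvector ansatz, the quadratic equation, and the analysis of its roots
in~\cite[Appendix~B]{Ogura2016} give way to the monotonicity of $h_{ij}$. For
completeness, the appendices recover the intermediate statements
of~\cite{Ogura2016,Ogura2015} as by-products. The proof above uses none of them.

\section{Conclusion}

We have reproved the extinction condition and the decay rate of Ogura and
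Preciado for the heterogeneous ASIS model on a finite connected graph, using one
drift inequality and the weak Perron--Frobenius theorem. We have also shown that
their sufficient condition is equivalent to $\lambda_{\max}(K)<1$, which extends
their effective cutting rate to heterogeneous rates, edge by edge. We have not
revisited their simulations or their algorithm for cost-optimal adaptation. The
decay guarantee on which that algorithm relies is Theorem~\ref{thm:main}(a).

\appendix

\section{Moment Inequality and Irreducibility of $M$}

The bounds in~\eqref{eq:table} hold for any value of $\theta_{ij}$ in $[0,1]$.
The values one and zero give
\begin{equation*}
\cL x_i\leq r_i-\delta_ix_i,\qquad
\cL(a_{ij}x_i)\leq r_i+\psi_{ij}(1-a_{ij})x_i-(\delta_i+\phi_{ij})a_{ij}x_i.
\end{equation*}
Taking expectations and setting $q_{ij}=E[a_{ij}x_i]$, we obtain the entry-wise
inequality $d(p,q)/dt\leq M(p,q)$ of~\cite[Eq.~(10)]{Ogura2016}.

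The argument following~\eqref{eq:eigen} shows that every nonnegative left
eigenvector of $M$ is positive, whatever its eigenvalue. If $M$ were reducible,
$M^\top$ would map a proper nonzero coordinate subspace into itself. The
restriction of $M^\top$ to that subspace has nonnegative off-diagonal entries,
and hence a nonnegative eigenvector. This would be a nonnegative left
eigenvector of $M$ with a zero entry. Therefore, $M$ is irreducible.

\section{Decay Rate in the Homogeneous Case}

For homogeneous rates, all $h_{ij}$ equal one function $h$,
and~\eqref{eq:weights} becomes $\beta Av=h(\lambda)v$. Multiplying by a
nonnegative left eigenvector of $A$ for $\rho$ gives $h(\lambda)=\beta\rho$.
Hence $s=\lambda+\delta$ is the unique positive root of
$s^2+(\phi+\psi-\beta\rho)s-\beta\rho\psi=0$, that is,
\begin{equation*}
\lambda=-\delta+\frac{\beta\rho-\phi-\psi+\sqrt{(\beta\rho-\phi-\psi)^2+4\beta\rho\psi}}{2}.
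\end{equation*}
This is the value found in~\cite[Eq.~(16)]{Ogura2015}.

\end{document}
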